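\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bt}{\bar\theta}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Exact Price of Scheduling One User per Slot over Time-Correlated ON/OFF Channels\\ with ARQ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink scheduling over independent, positively correlated Markov ON/OFF channels with known statistics, whose states are revealed only by error-free ARQ feedback. When one transmission per slot is allowed on average, a Whittle index policy attains the stability region. When at most one transmission is allowed in every slot, the best known guarantee is half of that region, and a known example rules out any fraction above $1-1/e$. We prove that $1-1/e$ is the exact answer, for any number of users and arbitrarily heterogeneous channels. Equivalently, the gap of Whittle's relaxation for the Feedback MAB problem is exactly $e/(e-1)$. This closes the range between $e/(e-1)$ and $2$ left open by Guha, Munagala and Shi. The bound is attained by mixing priority policies that store one bit per user and probe more often while they serve users of lower priority. Their probing probabilities come from a fixed-point theorem, and we do not bound the time needed to compute them.
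\end{abstract}

\section{Introduction}

A scheduler that learns about its channels only from acknowledgements uses each transmission for two purposes. It delivers a packet, and it refreshes an estimate that is useful in later slots. With Markovian channels, the resulting control problem is a restless bandit \cite{Whittle,LiuZhao}.

Ouyang, Eryilmaz and Shroff \cite{OES} solved this problem under a limit on the \emph{long-term average} number of transmissions. They showed that weighting Whittle's index by the queue length attains the whole stability region, and they listed instantaneous constraints as an open direction. The most basic such constraint allows one user in each slot. Under it, the users can no longer be treated separately. Round-robin policies give inner bounds on the stability region \cite{LiNeely}, and the region can be approached through linear programs whose size is exponential in the number of users \cite{JMMM}. A low-complexity policy for a per-slot limit, aimed at systems that serve many users at once, is given in \cite{OES2}.

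It is therefore natural to ask how much of the tractable region of \cite{OES} survives when only one user can be served. The closest work is that of Guha, Munagala and Shi \cite{GMS}, who study the weighted sum-throughput version under the name Feedback MAB. They give a policy that earns, up to an arbitrarily small loss, half of the value under the average constraint. They also give instances in which no policy earns more than a fraction $1-1/e$, in the limit. To our knowledge the factor one half has not been improved; see the recent review \cite{NinoMora}.

The constant $1-1/e$ is familiar as a correlation gap \cite{ADSY}, and it appears in bandit models with deterministic dynamics \cite{Blocking}. It would be the answer here if the channel states were known for free. In our setting, finding an ON channel takes slots away from a channel that is already ON, and interrupting an ON channel wastes the slots that were spent finding it. It is not clear beforehand that these losses do not add to the correlation gap.

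Our contributions are as follows.

\noindent$\bullet$ For independent, positively correlated ON/OFF channels, we prove that the per-slot constraint preserves a fraction $1-1/e$ of the average-constraint region, in all coordinates at once (Theorem~\ref{thm:main}). The constant cannot be improved. This determines the gap of Whittle's relaxation for Feedback MAB, and it gives a matching statement about queue stability.

\noindent$\bullet$ We introduce a \emph{rank-dependent probing} policy. It serves the highest-priority user whose last feedback was an ACK, and it interrupts that user for random probes at a rate that grows as the priority falls. For each priority order, one such policy meets the $1-1/e$ target for every initial segment of the order (Proposition~\ref{prop:prefix}).

\noindent$\bullet$ The main tool is an inequality for the fraction of time during which a set of users has no outstanding ACK (Lemma~\ref{lem:product}). Scheduling makes the beliefs of different users dependent, but the true channel states remain independent. We evaluate a product of the true states in two ways, with weights chosen so that the value of a probe cancels the staleness of the belief.

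\section{System Model}

\subsection{Downlink Scheduling Problem}

We use the model of \cite{OES}. Time is slotted and there are $N$ users. The channel states $C_i[t]\in\{0,1\}$ are independent stationary Markov chains, with known transition probabilities
\[
0<p^i_{01}<p^i_{11}<1 .
\]
A transmission to user $i$ in slot $t$ succeeds exactly when $C_i[t]=1$, and an ACK or NACK reveals this at the end of the slot. Nothing else is observed about the channels. A policy may use the whole history and may randomize.

Packets for user $i$ arrive in an i.i.d.\ process of mean $\lambda_i$, independent of the channels. A scheduled user with an empty queue is sent a dummy packet. A queue is stable if its length converges in distribution.

\subsection{Belief Value Evolution}

Write
\begin{gather*}
\rho_i=p^i_{11}-p^i_{01},\qquad \gamma_i=1-\rho_i,\qquad \beta_i=1-p^i_{11},\\
p_i=p^i_{01}/\gamma_i,\qquad o_i=p_i/(1-p_i).
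\end{gather*}
Thus $p_i$ is the stationary ON probability and $\beta_i=\gamma_i(1-p_i)$.

Call a user \emph{hot} if its most recent feedback was an ACK, and \emph{cold} otherwise. A set of users is cold if all its members are. Let $z_i[t]=\rho_i^{\,n-1}$ if user $i$ was last scheduled in slot $t-n$, and let $z_i[t]=0$ if it has never been scheduled. Given the history before slot $t$, the channels are independent. For a cold user, the conditional ON probability is
\begin{equation}\label{eq:belief}
p_i\big(1-\rho_i^{\,n}z_i[t]\big)\quad\text{in slot }t-1+n,\quad n\ge0 .
\end{equation}

\subsection{Achievable Rate Regions}

The service rate of a user is the limit inferior of its expected number of successes per slot. Let $\bm\Gamma$ be the closure of the set of nonnegative vectors dominated by the service rates of some policy that makes at most one transmission per slot \emph{on average}. By \cite{OES}, this is also the stability region under the average constraint. Let $\bm\Gamma_1\subseteq\bm\Gamma$ be defined in the same way for policies that schedule at most one user in \emph{every} slot. Throughout,
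\[
c=1-1/e,\qquad d=1-2/e .
\]

\section{Rank-Dependent Probing Policy}

This section treats infinitely backlogged users and a fixed priority order.

\subsection{Success and Failure Rates under the Average Constraint}

We need only the following property of the average constraint. It is a form of the single-user tradeoff in \cite{GMS,OES}, and it is proved in Appendix~\ref{app:relax}.

\begin{lemma}\label{lem:relax}
Let $\bm\mu\ne\mathbf0$ be the service rates of a policy that obeys the average constraint. After discarding users with $\mu_i=0$, there are numbers $a_i>0$ and $b_i\ge\mu_i$ such that $\sum_i(a_i+b_i)=1$ and
\begin{equation}\label{eq:relax}
\gamma_i b_i\le a_i o_i\big(1-e^{-x_i(1-b_i)}\big),\qquad x_i:=\frac{-\log\rho_i}{a_i}.
\end{equation}
\end{lemma}

Here $b_i$ is a rate of successes and $a_i$ is a rate of failures. Fix such numbers, and put
\[
A=\sum_i a_i,\qquad B=\sum_i b_i=1-A,\qquad \nu_i=a_i/A .
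\]

\subsection{The Probing Profile and the Policy}

Let
\[
f=\begin{cases}dA(1-\tfrac32A),&A<0.42,\\ 0,&A\ge0.42,\end{cases}
\]
and, for $0\le\theta\le1$, let
\[
\psi(\theta)=\tfrac12\theta^2(3-\theta),\qquad \eta(\theta)=B\big(c\theta+f\psi(\theta)\big).
\]
Put $\eta_1=\eta(1)$ and $Y=1-\eta_1>0$. The \emph{probing profile} $S:[0,1]\to[0,1]$ is
\[
S(\eta(\theta))=\frac{f\psi'(\theta)}{c+f\psi'(\theta)},\qquad S(r)=1\ \text{ for }r>\eta_1 .
\]
On $[0,\eta_1]$ it is at most $S_1:=f/(\tfrac23c+f)$. It satisfies
\begin{equation}\label{eq:profile}
\int_0^{\eta(\theta)}(1-S)=c\,\theta B,\qquad \int_0^1S=1-cB=:Y_0 .
\end{equation}

Number the users in decreasing order of priority. The policy has parameters $0=y_0<y_1<\dots<y_N<y_{N+1}=1$.

\medskip
\noindent\textbf{Rank-dependent probing.} In slot $t$:
\begin{enumerate}
\item Let $j[t]$ be the smallest index of a hot user, or $N+1$ if no user is hot.
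\item Draw a \emph{rank} $R[t]$ uniformly from $[y_{j[t]-1},y_{j[t]}]$.
\item With probability $S(R[t])$, \emph{probe}: draw a user from the distribution $\bm\nu$ and schedule it.
\item Otherwise schedule user $j[t]$, or nobody if $j[t]=N+1$.
\end{enumerate}

\begin{lemma}\label{lem:fixed}
The parameters can be chosen so that, for every $k$, the long-term fraction of slots with $j[t]\le k$ equals $y_k$.
\end{lemma}

The proof is in Appendix~\ref{app:fixed}. With this choice, the rank is uniform on $[0,1]$ in the long run. Moreover, $\{1,\dots,k\}$ is cold exactly when $R[t]>y_k$, up to events of probability zero.

\subsection{Performance of the Policy}

\begin{proposition}\label{prop:prefix}
With the parameters of Lemma~\ref{lem:fixed}, the service rates $\hat\mu_i$ of the policy satisfy
\[
\sum_{i\le k}\hat\mu_i\ \ge\ c\sum_{i\le k}b_i\qquad\text{for every }k .
\]
\end{proposition}

The proof uses four lemmas. Fix $k$, let $U=\{1,\dots,k\}$, and suppose that $y:=y_k<\eta_1$. Write $y=\eta(\theta)$, where $0<\theta<1$. Call a slot \emph{blocked} if $R[t]<y$, \emph{light} if $y<R[t]<\eta_1$, and \emph{full} if $R[t]>\eta_1$. The set $U$ is cold in light and full slots, and every full slot is a probe.

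Let $\av{X;E}$ denote the long-term average of $\mathbb E[X\mathbf 1_E]$. Define
\[
F=\int_y^{\eta_1}S=fB\big(1-\psi(\theta)\big),\qquad I_i=\av{\rho_iz_i;\text{light}} .
\]
For a parameter $\ell\ge1$, let $Z=\ell(Y+F)$, and let $J_i>0$ be the unique solution of
\begin{equation}\label{eq:J}
\gamma_iJ_i/\nu_i+e^{\rho_iJ_i/\ell}-1=o_i .
\end{equation}

The first lemma bounds from below the fraction of time during which $U$ contains a hot user.

\begin{lemma}\label{lem:product}
If $\ell S_1\le1$, then
\[
y+Y(\ell\log\ell-\ell+1)\ \ge\ \sum_{i\in U}\frac{J_i}{\ell}\big[Z+(1-\ell S_1)I_i\big].
\]
\end{lemma}

The second shows that beliefs stay fresh in light slots. It allows any dependence of the slot types on the past.

\begin{lemma}\label{lem:fresh}
Let $A<0.42$ and $H=y+3F+e^{-3}Y_0$. Then $I_i\ge\Psi(x_i)$ for $i\in U$, where
\[
\Psi(x)=\frac{F}{S_1+xA}\,e^{-xAH/F}.
\]
\end{lemma}

The third compares $J_i$ with the target rate $b_i$.

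\begin{lemma}\label{lem:J}
Let $0<b<b_i$. Then $J_i>\ell\,b\,m$ in each of the following cases.

(a) $\ell A<\frac12$ and $m=1+(\frac12-\ell A)x$, where $0\le x\le x_i$ and $x\big(\frac23+0.86\frac{b}{1-b}\big)\le1$.

(b) $\ell=1$ and $m=1/\max\{1,\frac12+A\}$.
\end{lemma}

The fourth is an inequality in the real variables $A$, $\theta$ and $x$ only.

\begin{lemma}\label{lem:scalar}
Let $A<0.42$ and $\ell=1+(e^{1-2A}-1)\theta$. Put $\varepsilon=\frac12-\ell A$, and define $D$ by
\begin{equation}\label{eq:D}
y+Y(\ell\log\ell-\ell+1)=\theta B(Z+D).
\end{equation}
Then $\varepsilon>0$ and $\ell S_1\le1$. Moreover, $x_c:=\max\{D,0\}/(\varepsilon Z)$ satisfies

(i) $x_c\big(\frac23+0.86\frac{\theta}{1-\theta}\big)\le1$;

(ii) $(1-\ell S_1)\Psi(x)\ge D-\varepsilon Zx$ for $0\le x<x_c$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:product}--\ref{app:scalar}.

\begin{proof}[Proof of Proposition~\ref{prop:prefix}]
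Each transmission to a hot user is preceded by its own success. Counting the transmissions made in step 4 gives
\[
\sum_{i\le k}\hat\mu_i\ge\int_0^{y_k}(1-S).
\]
Let $B_k=\sum_{i\le k}b_i$, and suppose that the claim fails for $k$. By \eqref{eq:profile}, we then have $y_k=\eta(\theta)$ with $\theta B<B_k\le B$. Put $b_i'=b_i\theta B/B_k$. Then $b_i'<b_i$, $b_i'\le\theta$ and $\sum_{i\in U}b_i'=\theta B$.

Suppose first that $A\ge0.42$, so that $y=c\theta B$ and $Y=1/e+cA$. Lemmas~\ref{lem:product} and~\ref{lem:J}(b), with $\ell=1$, give $y>Ym\,\theta B$. If $A\le\frac12$, then $Ym=Y>c$. If $A>\frac12$, then $Ym>c$ because $1/e>c/2$. Both cases contradict $y=c\theta B$.

Now suppose that $A<0.42$, and take $\ell$ from Lemma~\ref{lem:scalar}. Let $m_i=1+\varepsilon\min\{x_i,x_c\}$. Lemmas~\ref{lem:scalar}(i) and~\ref{lem:J}(a) give $J_i/\ell>b_i'm_i$. We also have
\[
m_i\big[Z+(1-\ell S_1)I_i\big]\ge Z+D .
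\]
For $x_i\ge x_c$ this holds because $m_iZ\ge Z+D$. For $x_i<x_c$ it follows from Lemmas~\ref{lem:fresh} and~\ref{lem:scalar}(ii). The right side in Lemma~\ref{lem:product} is therefore strictly greater than $\theta B(Z+D)$, which contradicts \eqref{eq:D}.
\end{proof}

\noindent\textbf{Remark:} The last step has a simple meaning. A user with large $x_i$ is sampled slowly by the average-constraint policy, so it misses many ON periods. Probes in full slots recover some of them, which is the factor $m_i$. A user with small $x_i$ has little to recover, but a few probes in light slots are enough to track it, which is the term $I_i$.

\section{The Price of the Per-Slot Constraint}

\begin{theorem}\label{thm:main}
For any number of independent channels with $0<p^i_{01}<p^i_{11}<1$,
\[
\Big(1-\frac1e\Big)\bm\Gamma\ \subseteq\ \bm\Gamma_1\ \subseteq\ \bm\Gamma .
\]
No larger constant makes the first inclusion true for all such systems.
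\end{theorem}

\begin{proof}
Since $\bm\Gamma_1$ is closed, it suffices to treat a vector $\bm\mu\neq\mathbf 0$ achieved under the average constraint. Take $(\mathbf a,\mathbf b)$ from Lemma~\ref{lem:relax}. Given weights $r_i\ge0$, order the users by decreasing weight. Proposition~\ref{prop:prefix} and summation by parts give
\[
\sum_ir_i\hat\mu_i\ge c\sum_ir_ib_i .
\]
By the separating hyperplane theorem, $c\,\mathbf b$ is dominated by a convex combination of the rate vectors of the finitely many policies, one for each order.

Under each of these policies, the channel states and the hot set form a finite Markov chain with one recurrent class (Appendix~\ref{app:fixed}). Its time averages thus converge uniformly over initial states. In each slot, with a small probability, redraw the policy according to the weights of the convex combination. As this probability tends to zero, the service rates tend to the combination. Hence $c\bm\mu\in\bm\Gamma_1$.

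Tightness is due to \cite{GMS}; we recall the argument. Take $N$ identical channels with $p_i=1/N$. Let each user transmit in the next slot after an ACK, and $n$ slots later after a NACK. Its success rate is $v/(v+n\beta_i)$, where $v=p_i(1-\rho_i^n)$, and this tends to $1/N$ as $\gamma_i\to0$. Its failure rate is at most $1/n$. Time-sharing with silence shows that the largest sum rate in $\bm\Gamma$ tends to $1$, by taking $\gamma_i\to0$ and then $n\to\infty$. Under the per-slot constraint, a success needs at least one ON channel. The sum rate is then at most $1-(1-1/N)^N$, which tends to $1-1/e$.
\end{proof}

\begin{corollary}
If $\bm\lambda+\epsilon\mathbf1\in(1-1/e)\bm\Gamma$ for some $\epsilon>0$, then some policy that schedules at most one user per slot makes all queues stable.
\end{corollary}

\begin{proof}
The switching policy above can give each user a service rate greater than $\lambda_i$. It ignores the queues, and its service process is driven by a finite Markov chain with one aperiodic recurrent class. Stability follows from Loynes' theorem \cite{Loynes}.
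\end{proof}

\begin{corollary}
For Feedback MAB with one play per slot and channels as in Theorem~\ref{thm:main}, the supremum of the ratio between Whittle's relaxation and the optimal average reward is exactly $e/(e-1)$.
\end{corollary}

\begin{proof}
With rewards $r_i\ge0$, the two values are the maxima of $\sum_ir_i\mu_i$ over $\bm\Gamma$ and over $\bm\Gamma_1$.
\end{proof}

\noindent\textbf{Remarks:}

\noindent(1) The bound does not depend on the mixing times or on the ON probabilities. Fast and slow channels may be combined arbitrarily.

\noindent(2) Once its parameters are known, a rank-dependent probing policy stores one bit per user and takes $O(N)$ operations per slot. Lemma~\ref{lem:fixed} is an existence result, so we do not claim a polynomial-time algorithm for these parameters.

\section{Conclusion}

For independent, positively correlated ON/OFF channels with error-free ARQ feedback, replacing an average budget of one transmission by a strict limit of one costs exactly a factor $1-1/e$ in the worst case. The same factor is already lost when the channel states are known for free. In this worst-case sense, having to learn the states from acknowledgements adds nothing to the price of the constraint. We have not treated several transmissions per slot, noisy feedback, or channels with more than two states. Computing the probing probabilities efficiently also remains open.

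\appendices

\section{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

Pass to a sequence of horizons along which the expected numbers of ACKs and NACKs per slot converge for every user. Call the limits $b_i\ge\mu_i$ and $a_i$. Then $\sum_i(a_i+b_i)\le1$.

Consider two consecutive transmissions to user $i$ that are $n$ slots apart. If the first succeeded, the second fails with conditional probability $(1-p_i)(1-\rho_i^n)\ge\beta_i$. In particular, $b_i>0$ implies $a_i>0$. If the first failed, the second succeeds with conditional probability $p_i(1-\rho_i^n)$.

The numbers of ACK--NACK pairs and NACK--ACK pairs differ by at most one. The gaps that start with a NACK contain no ACK, so they fill at most a fraction $1-b_i$ of the time. Jensen's inequality gives
\[
\beta_ib_i\le a_ip_i\big(1-\rho_i^{(1-b_i)/a_i}\big),
\]
which is \eqref{eq:relax}. The right side increases with $a_i$, so we may increase the $a_i$ until $\sum_i(a_i+b_i)=1$.

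\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

For $\mathbf s\in[0,1]^{N+1}$, consider the policy that probes with probability $s_{j[t]}$. The channel states and the hot set form a finite Markov chain. From any state it can reach the state in which all channels are OFF and all users are cold, and it can stay there. Its stationary law is therefore unique and continuous in $\mathbf s$. Let $y_k(\mathbf s)$ be the stationary probability that $j[t]\le k$.

Map $\mathbf s$ to the set of all $\mathbf s'\in[0,1]^{N+1}$ such that
\[
s'_j\,\big(y_j(\mathbf s)-y_{j-1}(\mathbf s)\big)=\int_{y_{j-1}(\mathbf s)}^{y_j(\mathbf s)}S\qquad\text{for all }j .
\]
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\mathbf s$.

If $s_{N+1}=0$, then eventually no user is hot, so $y_N=0$ and $s_{N+1}=Y_0>0$, a contradiction. Hence $s_{N+1}>0$, and every value of $j[t]$ has positive stationary probability. The numbers $y_k(\mathbf s)$ are thus strictly increasing, and they are the required parameters.

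\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Let $w_i=e^{\rho_iJ_i/\ell}-1<o_i$ and $q_i=w_i/(1+w_i)<p_i$. Define
\[
\Phi[t]=\prod_{i\in U}\Big(1-\frac{q_i}{p_i}\,C_i[t-1]\Big)\ge0 .
\]
Scheduling does not affect the channels, so
\[
\mathbb E\,\Phi[t]=P:=\prod_{i\in U}(1-q_i).
\]

For $u<t$ and $i\in U$, let $E(u,i,t)$ be the event that $U$ is cold in slot $u$, user $i$ is scheduled in slot $u$, and $C_i[u]=\dots=C_i[t-1]=1$. On this event, user $i$ is hot in slots $u+1,\dots,t$. For fixed $t$, these events are therefore disjoint from each other and from the event that $U$ is cold in slot $t$.

If $U$ is cold in slot $t$, then by \eqref{eq:belief} the conditional mean of $\Phi[t]$ is $P\prod_{i\in U}(1+w_iz_i[t])$.

Next, condition on the history before a slot $u$ in which $U$ is cold, and on $R[u]$. The event $E(u,i,t)$ has conditional probability
\[
S(R[u])\,\nu_i\,p_i(1-\rho_iz_i[u])\,(1-\beta_i)^{t-1-u}.
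\]
The other channels of $U$ are conditionally independent of this event. By \eqref{eq:belief}, their ON probabilities in slot $t-1$ are at most their stationary values. On this event, the mean of $\Phi[t]$ is thus at least $(1-q_i/p_i)P/(1-q_i)$.

Sum over $t>u$ and use
\[
\frac{p_i-q_i}{(1-q_i)\beta_i}=\frac{o_i-w_i}{\gamma_i}=\frac{J_i}{\nu_i}.
\]
Averaging over time and dividing by $P$ gives
\begin{equation}\label{eq:key}
1\ge\Big\langle\prod_{i\in U}(1+w_iz_i)+S(R)\sum_{i\in U}J_i(1-\rho_iz_i);\ R>y\Big\rangle .
\end{equation}

In a full slot, use $\log(1+wz)\ge z\log(1+w)$ and $e^s\ge\ell(1-\log\ell)+\ell s$. The product in \eqref{eq:key} is then at least
\[
\ell(1-\log\ell)+\sum_{i\in U}\rho_iJ_iz_i .
\]
Since $S(R)=1$, the terms in $z_i$ cancel. The expression in \eqref{eq:key} is at least $\ell(1-\log\ell)+\sum_iJ_i$.

In a light slot, the product is at least $1+\sum_i\rho_iJ_iz_i/\ell$. The expression in \eqref{eq:key} is then at least
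\[
1+\sum_{i\in U}J_i\big[S(R)+(1/\ell-S_1)\rho_iz_i\big].
\]
Full slots have frequency $Y$, and light slots have frequency $1-Y-y$. Substituting both bounds into \eqref{eq:key} proves the lemma.

\section{Proof of Lemma~\ref{lem:fresh}}

Drop the index $i$ and let $g=-\log\rho=x\nu A$. A \emph{cycle} consists of the slots after one probe of user $i$, up to and including the next such probe. In the $j$th slot of a cycle, $\rho z\ge e^{-gj}$. Call a cycle \emph{good} if its last slot is light. Cycles occur at rate $\nu Y_0$, and good cycles occur at rate $\nu F$.

Suppose that a good cycle has $n$ light slots and $h$ other slots. Its $j$th light slot has $\rho z\ge e^{-g(h+j)}$, and
\[
g\sum_{j=1}^ne^{-g(h+j)}+e^{-g(h+n)}\ge e^{-g(h+1)} .
\]
Sum this over good cycles. A light slot ends a cycle with conditional probability at most $\nu S_1$. By Jensen's inequality,
\begin{equation}\label{eq:cycle}
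(g+\nu S_1)\,I\ \ge\ \nu F\,e^{-g\bar h},
\end{equation}
where $\bar h$ is any asymptotic upper bound on the mean of $h+1$ over good cycles.

For any cycle, let $G$ be one plus its number of full slots in which user $i$ is not probed. Given the past at the start of the cycle, $\Pr(G>j)\le(1-\nu)^j$. A geometric variable of mean $1/\nu$ is a conditional mean of an exponential variable of mean $1/\nu$. Hence $\mathbb E(G-3/\nu)^+\le e^{-3}/\nu$.

The sum of $G$ over good cycles is thus at most $3F+e^{-3}Y_0$ per slot. Blocked slots add at most $y$ per slot. We may therefore take $\bar h=H/(\nu F)$, and \eqref{eq:cycle} becomes $I\ge\Psi(x)$.

\section{Proof of Lemma~\ref{lem:J}}

Write $a=\ell A$, $v=1-b$ and $\tau=vx_i$. The left side of \eqref{eq:J} increases with $J_i$, so it suffices to show that it is less than $o_i$ at $J_i=\ell bm$. We use three facts:
\begin{itemize}
\item $e^s-1\le s/(1-s/2)$ for $0\le s<2$;
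\item $\rho_i/\gamma_i\le1/(-\log\rho_i)$;
\item $o_i>\gamma_ib/\big(a_i(1-e^{-\tau})\big)$, by \eqref{eq:relax} and $b<b_i$.
\end{itemize}
They reduce the claim to
\begin{equation}\label{eq:m}
\frac{vm}{1-bm/2}+am\tau\le\frac{\tau}{1-e^{-\tau}} .
\end{equation}

In case (b), the left side is at most $m(1+A\tau)$. The right side is at least $\max\{1+\tau/2,\tau\}$, and \eqref{eq:m} follows.

In case (a), put $\varepsilon=\frac12-a$. We have $x\le1.5$, so $m\le1.75$ and $am\le\frac12$. The right side of \eqref{eq:m} has derivative at least $\frac12$, so it suffices to treat $\tau=vx\le1.5$. There it is at least $1+\tau/2+0.08\tau^2$. Also,
\begin{align*}
\frac{vm}{1-bm/2}&\le vm+b\Big(\frac{m^2}2-0.19b\Big),\\
am\tau&\le a\tau+a\varepsilon\tau^2+ba\varepsilon x^2,
\end{align*}
where the first line uses $m^2(2-m)/4\ge0.19$ on $[1,1.75]$.

Let $T=x/2+x^2/8-1/2$. Since $m^2/2+a\varepsilon x^2-1\le T-ax$, it remains to show that
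\begin{equation}\label{eq:m2}
b(T-ax)-0.19b^2\le\big(0.08-\tfrac a2+a^2\big)\tau^2 .
\end{equation}
The right side is nonnegative, so assume that $T>ax$. Then $x>0.828$, and the hypothesis gives $v>0.61$.

\emph{Case $x\le1$.} Here $T\le x/8$, so $a<\frac18$. The left side of \eqref{eq:m2} is at most $x^2(\frac18-a)^2/0.76$. Now $(\frac18-a)^2\le0.2\,(0.08-\frac a2+a^2)$ and $0.2/0.76<v^2$, which proves \eqref{eq:m2}.

\emph{Case $x>1$.} The hypothesis gives $b\le(1.5-x)/1.79$, so $\tau\ge v\ge0.72$. By convexity on $[1,1.5]$, we have $T-x/4\le0.157-b$. Minimizing over all real $a$ shows that the right side of \eqref{eq:m2} minus the left side is at least
\begin{align*}
&0.0175\tau^2-b\Big(T-\frac x4\Big)-b^2\Big(\frac1{4v^2}-0.19\Big)\\
&\qquad\ge0.009-b(0.157-0.7b)>0 .
\end{align*}

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Throughout, $0<A<0.42$. Put
\begin{gather*}
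\bt=1-\theta,\qquad \phi=1+\theta-\theta^2/2,\qquad L=1-2A,\\
\xi=e^L-1,\qquad Z_1=e^LY,\qquad \Delta=0.78A^2L .
\end{gather*}
Then $1-\psi=\bt\phi$, $F=fB\bt\phi$ and $\ell=1+\xi\theta$. Since $\xi f\le(e-1)dAL<\frac23c$, we have $\ell S_1<1$.

\subsection{Bounds on $Z_1$}

Direct substitution gives
\[
eY=1+A+\tfrac12(e-2)A^2(5-3A).
\]
Using $e^{2A}\le1+2A+2A^2+\frac43A^3+0.8A^4$, we get
\begin{align*}
(1+A)eY-e^{2A}&\ge A^2(0.795-0.616A-1.88A^2)\\
&\ge(1+A)\Delta .
\end{align*}
We also have $1+A-2A^3\le Be^{2A}\le1+A$ and $eY\le(1+2A^2)(1+A-2A^3)$. Since $Z_1=eYe^{-2A}$,
\begin{equation}\label{eq:Z1}
(1+A)Z_1\ge1+B\Delta,\qquad Z_1\le B(1+2A^2).
\end{equation}

\subsection{Upper Bound on $D$}

Let $Q(s)=\int_0^1\frac{1-t}{1+st}\,dt$. This function is convex, with $Q(0)=\frac12$. By \eqref{eq:D},
\[
D=c+\tfrac12f\theta(3-\theta)+\frac YB\,\xi^2\theta\,Q(\xi\theta)-(1+\xi\theta)(Y+fB\bt\phi).
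\]
At $\theta=0$ this equals $D_0:=d-cA$. At $\theta=1$ it equals $(1-(1+A)Z_1)/B\le-\Delta$. We use
\begin{gather*}
Q(\xi\theta)\le\tfrac12\bt+\theta Q(\xi),\qquad \xi^2\big(\tfrac12-Q(\xi)\big)=e^L(\sinh L-L),\\
(1+\xi\theta)\phi\ge1+\tfrac12(1+3L)\theta .
\end{gather*}
Together with \eqref{eq:Z1} and $\sinh L-L\le0.1753L^3$, these give $D\le\bt D_0-\theta\Delta+\theta\bt K$, where
\[
K=0.1753L^3(1+2A^2)-\tfrac12f(3BL-A).
\]
Let $D_2=0.44L^2+0.022A$. Expanding,
\[
\frac{D_2-D_0-K}{A}\ge0.342-2.61A+6.28A^2-5.4A^3+2.8A^4 .
\]
The right side is convex. At $A=0.3$ it has value $0.00108$ and slope $0.0024$, so it is positive on our range. Since $\theta/\bt\ge4\theta^2$,
\begin{equation}\label{eq:Dbound}
D/\bt\le\bt D_0+\theta D_2-4\Delta\theta^2 .
\end{equation}

\subsection{Lower Bound on $\varepsilon Z$}

The function $Z=(1+\xi\theta)(Y_0-fB\psi)$ is concave in $\theta$, and $\varepsilon$ is affine in $\theta$. Moreover,
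\[
\tfrac12-Ae^L\ge\varepsilon_1:=\tfrac14L^2+\tfrac16L^3+\tfrac1{16}L^4 .
\]
Hence $\varepsilon>0$ and
\begin{equation}\label{eq:eZ}
\varepsilon Z\ge(\bt Y_0+\theta Z_1)\big(\tfrac12\bt L+\theta\varepsilon_1\big).
\end{equation}
From $Y_0=1/e+cA$ and $Z_1\ge1/(1+A)$, we obtain
\begin{equation}\label{eq:coef}
\begin{gathered}
Y_0\varepsilon_1\ge0.176L^2,\qquad Z_1\ge0.96-0.64A,\\
Z_1\varepsilon_1\ge L^2(0.456-0.742A).
\end{gathered}
\end{equation}
If $D\le0$, there is nothing more to prove. Assume from now on that $D>0$.

\subsection{Upper Bound on $W:=H+2F/(3S_1)$}

Let $s=f+e^{-3}Y_0/B$. By convexity of $1/B$,
\[
s\le f+0.01832+0.086A\le0.1 .
\]
Substitution gives $W/B=c\theta+s+\bt\phi(\frac49c+\frac83f)$. Now $1/\phi=\frac23+\bt^2/(3\phi)$, and
\[
\bt(c\theta+s)\le(0.117+0.46s)\phi .
\]
The last inequality is affine in $s$. At $s=0$ and at $s=0.1$, the difference of its sides is a positive quadratic in $\theta$, with negative discriminant. It follows that
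\[
\frac W{B\phi}\le\bt\big(\tfrac49c+0.039+\tfrac83f+0.82s\big)+\tfrac23\theta(c+s).
\]
Therefore
\begin{equation}\label{eq:W}
W\le B\phi\,\omega,\qquad \omega:=\bt\omega_0+\theta\omega_1,
\end{equation}
where $\omega_0=0.335+A-1.38A^2$ and $\omega_1=0.44+0.16A$. Both $\omega_0$ and $\omega_1$ are at least $\underline\omega:=0.335+0.4A$.

\subsection{Proof of Part (i)}

Let $k_0=4-2.1L$ and
\[
\kappa=k_0(1-\tfrac32A)=1.9+1.35A-6.3A^2 .
\]
We claim that
\begin{equation}\label{eq:xc}
x_c\,\omega\le\bt\,d\kappa .
\end{equation}
By \eqref{eq:Dbound} and \eqref{eq:eZ}, it suffices to compare the coefficients of $\bt^2$, $\theta\bt$ and $\theta^2$. That is, we need
\begin{align}
D_0\omega_0&\le d\kappa\,Y_0L/2,\label{eq:c1}\\
D_0\omega_1+D_2\omega_0&\le d\kappa\,(Y_0\varepsilon_1+Z_1L/2),\label{eq:c2}\\
D_2\omega_1-4\Delta\underline\omega&\le d\kappa\,Z_1\varepsilon_1.\label{eq:c3}
\end{align}

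For \eqref{eq:c1}, use $D_0\le dL(1-0.39A)$. The right side minus the left side, divided by $dL$, is at least
\[
(0.0144-0.021A)+A^2(1.037-2.53A).
\]
The first term exceeds $0.0055$, and the second exceeds $-0.0046$.

For \eqref{eq:c2}, use \eqref{eq:coef}. The difference is at least $0.0656-0.384A+0.57A^2$, which has negative discriminant.

For \eqref{eq:c3}, use \eqref{eq:coef} again. The difference is at least
\begin{gather*}
0.0353-0.4313A+A^2q(A),\\
q(A)=1.28+3.36A-11.54A^2+4.94A^3 .
\end{gather*}
The function $q$ is concave and positive on our range. For $A\le0.05$ the linear part is already positive. On $[0.05,0.32]$ we have $q\ge1.33$, which gives a quadratic with negative discriminant. On $[0.32,0.42]$ we have $q\ge1.02$, which gives a quadratic that is positive at $0.32$ and increasing. This proves \eqref{eq:xc}.

Finally, $d\kappa\le1.5\,\omega_0$ by comparing coefficients, and $0.86\,d\kappa\le\omega_1$ by a negative discriminant. Thus \eqref{eq:xc} gives $1/x_c\ge\frac23+0.86\,\theta/\bt$, which is (i).

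\subsection{Proof of Part (ii)}

Let
\[
\delta=(1-\ell S_1)F/S_1=B\bt\phi\,\big(\tfrac23c-\xi f\theta\big).
\]
We first show that $D\le0.7L\delta$. The function $\phi\,(\frac23c-\xi f\theta)$ is concave in $\theta$. By \eqref{eq:Dbound}, it suffices to check the two endpoints:
\begin{align*}
0.7LB\cdot\tfrac23c-D_0&\ge0.03-0.253A+0.589A^2,\\
1.05B\big(\tfrac23c-\xi f\big)-D_2/L&\ge0.0024-0.062A+0.75A^2 .
\end{align*}
The second line uses $\xi f\le(e-1)dAL$ and $A/L\le A+12.5A^2$. Both quadratics have negative discriminant, so they are positive.

By \eqref{eq:W} and \eqref{eq:xc}, we have $x_cAW/F\le k_0$. Let $t=x/x_c$. The tangent bound $1/(1+u)\ge0.93\,e^{-2u/3}$, applied with $u=xA/S_1$, gives
\begin{align*}
(1-\ell S_1)\Psi(x)&\ge0.93\,\delta\,e^{-xAW/F}\ge0.93\,\delta\,e^{-k_0t}\\
&\ge0.93\,k_0e^{1-k_0}\,\delta\,(1-t).
\end{align*}
For all $k\ge1.9$ we have $0.93\,ke^{1-k}\ge(4-k)/3$. For $k\ge2$ this follows from convexity and the tangent $(4-k)/e$ at $k=2$. On $[1.9,2]$ it follows from concavity and the two endpoint values. Since $(4-k_0)/3=0.7L$,
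\[
(1-\ell S_1)\Psi(x)\ge0.7L\delta\,(1-t)\ge D(1-t)=D-\varepsilon Zx .
\]
This proves (ii). \hfill$\blacksquare$

\end{document}
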